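\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\f}{\mathsf f}
\newcommand{\q}{\mathsf q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title[Unanimous Robustness]{Unanimous Robustness in Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each uncertainty set in Distributionally Robust Optimization (DRO) has its own robustness measure, the worst-case sensitivity of Gotoh, Kim and Lim, and a decision that lowers one of these measures can raise another. We ask when one decision is more robust than the nominal solution under every uncertainty set that treats the $n$ scenarios symmetrically. For $\ell_p$ regression with $p\ge2$ and $d\le(\log n)^2$ Gaussian covariates, such a decision exists with probability $\Phi\big((d-p\log n)/\sqrt{p\log n}\big)+o(1)$. Above the threshold $p\log n$, it is found by DRO with an explicit uncertainty set built from the nominal cost distribution. Below it, every other decision, near or far, is less robust than the nominal solution in some measure. The sensitivity of the explicit set has a kink, and the kink is needed: small uncertainty sets with a differentiable sensitivity fail until $d$ reaches $p\log n\log\log n$. This second threshold is sharp for Gaussian least squares.
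\end{abstract}

\maketitle

\section{Introduction}

A decision maker who adopts a robust model would like to be told that the resulting decision is more robust than the one it replaces. Gotoh, Kim and Lim \cite{GKL} give this statement a meaning. They measure robustness by worst-case sensitivity (WCS), the rate at which worst-case expected cost grows as an uncertainty set opens around the nominal distribution. They also show that the statement depends on the set. In their inventory problem, which has one decision variable, two standard sets move the order quantity in opposite directions. In their portfolio problem, which has thirty assets, the sets they test largely agree.

This contrast raises a question. When is there a decision that \emph{all} of these robustness measures prefer to the nominal solution, and which uncertainty set finds it? We call such a decision \emph{unanimously more robust}. With $n$ scenarios it must satisfy $n-1$ inequalities, so one might expect to need about $n$ decision variables. We show that in regression about $\log n$ are needed, and we determine the constant and the shape of the transition.

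\subsection*{Summary of contributions}
\begin{itemize}
\item We define an \emph{envelope} uncertainty set whose solutions, up to an explicit size, raise no sensitivity. In smooth convex problems they lower every sensitivity exactly when the partial sums of the cost gradients, sorted by cost, lie in an open half-space.
\item Our main result, Theorem \ref{thm:main}, shows that in $\ell_p$ regression unanimity becomes possible at $d=p\log n$, with a Gaussian transition of width $\sqrt{p\log n}$. The impossibility below the threshold covers all decisions, although sensitivities are not convex in the decision.
\item Theorem \ref{thm:smooth} shows that a differentiable sensitivity, even one selected after seeing the nominal costs, needs at least $\log\log n$ times as many variables. The $\phi$-divergence sets of \cite{GKL} raise some sensitivity throughout the range $d\le(\log n)^2$.
\end{itemize}

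\subsection*{Overview of paper}
Section \ref{sec:lit} discusses related work. Section \ref{sec:env} introduces the envelope set, and Section \ref{sec:thr} states the two thresholds. Section \ref{sec:ex} has two examples. Proofs are in the Appendices.

\section{Literature Review}\label{sec:lit}

The link between smooth $\phi$-divergence DRO and the variance of the cost is developed in \cite{DN,GKL21,Lam}. In particular, \cite{GKL21} expands the robust solution around the nominal one and shows that variance falls at first order while expected cost barely changes. WCS for general uncertainty sets is studied in \cite{GKL}, and for Bayesian models in \cite{GLK26}. The theory in these papers concerns the sensitivity that the chosen set controls. Its effect on other sensitivities is examined numerically in \cite{GKL}. We know of no earlier result on how often all sensitivities can be lowered together.

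The ideas in Section \ref{sec:env} are adapted from work on stochastic dominance. Linear criteria for the efficiency of a portfolio appear in \cite{DyR,Post}, and benchmark constraints in \cite{DeR}. Minimizing the largest shortfall from a benchmark over all tail levels is proposed in \cite{RDM}. Common descent directions for several objectives are studied in \cite{FS}. Statistical tests of efficiency, such as \cite{LPW}, ask about a population with a fixed number of assets. We ask about the sample itself as the dimension grows.

Convex hulls of random walks are known to absorb the origin after exponentially many steps \cite{Eldan,TY}. Kabluchko, Vysotsky and Zaporozhets \cite{KVZ} give exact absorption probabilities and a central limit theorem for exchangeable increments. This is the closest mathematical work, and we use their formula. It does not apply directly to regression, where the increments have very different sizes and are sorted by residuals that depend on all the data. It would also address only infinitesimal changes of the decision. Conic geometry has been used to locate other phase transitions in random convex programs \cite{ALMT,CS}.

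\section{Unanimous robustness}\label{sec:env}

\subsection{Worst-case sensitivity}
The nominal distribution is uniform on $n$ scenarios. For a cost vector $\f\in\R^n$, let $\bar\f$ be its mean and $f_{(1)}\ge\dots\ge f_{(n)}$ its sorted entries. An \emph{uncertainty set} $\cQ$ is a nonempty closed convex set of probability vectors that is invariant under permutations of the scenarios. Its ambiguity cost is $\cA_\cQ(\f)=\max_{\q\in\cQ}\q^\top\f-\bar\f$. As in \cite{GKL}, the WCS of a family $\cQ(\varepsilon)$ with rate $g(\varepsilon)\downarrow0$ is
\[
\cS(\f)=\lim_{\varepsilon\downarrow0}\cA_{\cQ(\varepsilon)}(\f)/g(\varepsilon).
\]
Let $\mathfrak S$ be the class of all such limits that are finite everywhere and not identically zero. It contains the standard deviation (smooth $\phi$-divergence), the range (total variation) and $\bar\f-\min(\f)$ (budgeted uncertainty). It also contains the CVaR deviations
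\[
\cD_k(\f)=\frac1k\sum_{i\le k}f_{(i)}-\bar\f,\qquad k=1,\dots,n-1,
\]
which come from the convex-combination sets of \cite{GKL}, and their weighted averages. Wasserstein sensitivity is not a function of the cost vector and is not included.

A decision $x$ has cost vector $\f(x)$ and expected cost $m(x)$. Let $x^0$ minimize $m$, suppose that $\f^0=\f(x^0)$ is not constant, and put
\[
\Delta(x)=m(x)-m(x^0),\qquad R(x)=\sup_{\cS\in\mathfrak S}\frac{\cS(\f(x))}{\cS(\f^0)}.
\]
The decision $x$ is \emph{unanimously more robust} if $R(x)<1$. If $R(x)>1$, it is less robust than $x^0$ in some measure.

\subsection{The envelope uncertainty set}
Define
\[
\cQ^*(\varepsilon)=\Big\{\q\ge\mathsf 0\ \Big|\ \mathsf 1^\top\q=1,\ \sum_iq_{(i)}f^0_{(i)}\le\bar\f^0+\varepsilon\Big\},\qquad \varepsilon_0=\cD_{n-1}(\f^0)>0.
\]
By the rearrangement inequality, this is the largest uncertainty set under which $x^0$ has ambiguity cost at most $\varepsilon$. An \emph{envelope solution} $x^*(\varepsilon)$ is a minimizer of $\max_{\q\in\cQ^*(\varepsilon)}\q^\top\f(x)$. The next result needs no convexity or smoothness.

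\begin{proposition}\label{prop:env}
\begin{enumerate}
\item[(a)] Every $\cS\in\mathfrak S$ has $\cS(\f^0)>0$, and $R(x)=\max_k\cD_k(\f(x))/\cD_k(\f^0)$.
\item[(b)] For $0<\varepsilon\le\varepsilon_0$, the worst-case cost under $\cQ^*(\varepsilon)$ is $m(x)+\varepsilon R(x)$. Hence
\[
R(x^*(\varepsilon))\le1-\Delta(x^*(\varepsilon))/\varepsilon .
\]
\end{enumerate}
\end{proposition}

An envelope solution therefore raises no sensitivity, and lowers all of them if it gives up any expected cost. It remains to see whether it moves away from $x^0$.

\subsection{When the envelope solution moves}
\begin{assumption}\label{ass:smooth}
The decision ranges over $\R^d$, each $f_i$ is convex and $C^2$, and $H=\nabla^2m(x^0)$ is positive definite. The nominal costs are distinct, and are labeled so that $f^0_1>\dots>f^0_n$.
\end{assumption}

Put
\[
G_k=\sum_{i\le k}\nabla f_i(x^0),\qquad b_k=\frac{G_k}{k\,\cD_k(\f^0)}\quad(k<n).
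\]
Since $x^0$ is optimal, $G_n=0$. So $G_1,\dots,G_{n-1}$ are the steps of a path that leaves the origin and returns to it.

\begin{proposition}\label{prop:local}
Suppose Assumption \ref{ass:smooth} holds and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(a)] If $0\in\conv\{G_1,\dots,G_{n-1}\}$, then $x^0$ is an envelope solution. Otherwise every envelope solution is unanimously more robust.
\item[(b)] Let $\kappa=\min\{(b^\top H^{-1}b)^{1/2}:b\in\conv\{b_k\}\}$. As $\delta\downarrow0$,
\[
\min\{R(x):\Delta(x)\le\delta\}=1-\kappa\sqrt{2\delta}+o(\sqrt\delta).
\]
\item[(c)] Let $x(\varepsilon)$ be DRO solutions for a family whose WCS $\cS$ is differentiable at $\f^0$, with gradient $\omega$. Put $G_\cS=\sum_{k<n}(\omega_k-\omega_{k+1})G_k$. As $\varepsilon\downarrow0$,
\[
\cD_k(\f(x(\varepsilon)))=\cD_k(\f^0)-\frac{g(\varepsilon)}k\,G_k^\top H^{-1}G_\cS+o(g(\varepsilon)).
\]
\end{enumerate}
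\end{proposition}

Part (b) gives the price of unanimous robustness. Part (c) extends the first-order expansion of \cite{GKL21} to general uncertainty sets.

\section{Unanimous robustness: Sharp thresholds}\label{sec:thr}

\begin{assumption}\label{ass:reg}
The costs are $f_i(x)=|y_i-z_i^\top x|^p$ for a fixed $p\ge2$, where $y_i=z_i^\top\beta+\xi_i$. The $z_i$ are iid $N(0,\Sigma)$ in $\R^d$, with $\Sigma$ nonsingular and $1\le d=d_n\le(\log n)^2$. The $\xi_i$ are iid and independent of the $z_i$. They have a fixed positive density $\varphi$ such that $(\log\varphi)'$ is Lipschitz, and $\E e^{c|\xi_i|}<\infty$ for some $c>0$.
\end{assumption}

Gaussian and logistic noise are examples. Limits are as $n\to\infty$, and ``w.h.p.'' means with probability tending to one.

\subsection{Existence}
Let $\Phi$ be the standard normal distribution function and
\[
\pi_n=\Phi\Big(\frac{d-p\log n}{\sqrt{p\log n}}\Big).
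\]

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:reg} holds.
\begin{enumerate}
\item[(a)] With probability $\pi_n+o(1)$, every envelope solution with $0<\varepsilon\le\varepsilon_0$ is unanimously more robust.
\item[(b)] With probability $1-\pi_n+o(1)$, $R(x)>1$ for every $x\in\R^d\setminus\{x^0\}$.
\item[(c)] There is $C=C(p,\varphi)$ such that w.h.p.\ every $x$ with $R(x)\le1$ satisfies
\[
|\Sigma^{1/2}(x-x^0)|\le(\log n)^C/n .
\]
\end{enumerate}
\end{theorem}

The events in (a) and (b) are disjoint. So, outside an event of vanishing probability, the envelope set finds a unanimously more robust decision whenever there is one. The threshold depends on the loss but not on $\varphi$, $\beta$ or $\Sigma$.

The proof explains the constant. After normalization, and up to a drift in one direction, $G_k$ behaves like a stationary Ornstein--Uhlenbeck process observed near time
\[
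\tfrac12\log(k/n)-(p-\tfrac12)\log(1-k/n).
\]
Keeping this process in a half-space takes one dimension per unit of time. The right tail of the cost distribution uses $\frac12\log n$ dimensions, and the left tail uses $(p-\frac12)\log n$.

\subsection{Differentiable sensitivities}
The WCS of the envelope set is a maximum of $n-1$ terms that all tie at $\f^0$. The usual sensitivities are instead differentiable wherever the costs are distinct. In \cite{GKL} the uncertainty set is chosen by inspecting the nominal cost distribution. To allow for this, let a \emph{smooth selection} be any rule that maps the nominal residuals $y_i-z_i^\top x^0$ to a family whose WCS is differentiable at $\f^0$, with gradient measurable in the residuals. We say that it \emph{fails} if its DRO solutions have $R(x(\varepsilon))>1$ for all small $\varepsilon>0$. It \emph{succeeds} if they have $R(x(\varepsilon))<1$ for all small $\varepsilon>0$.

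\begin{theorem}\label{thm:smooth}
Suppose Assumption \ref{ass:reg} holds, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $d\le(1-\eta)\,p\log n\log\log n$, each smooth selection fails w.h.p.
\item[(b)] The smooth $\phi$-divergence, total variation, budgeted and convex-combination families each fail w.h.p., for all $d\le(\log n)^2$.
\item[(c)] If $p=2$, the noise is centered Gaussian and $d\ge(1+\eta)\,p\log n\log\log n$, there is a smooth selection that succeeds w.h.p. Its WCS is a weighted average of the $\cD_k$.
\end{enumerate}
\end{theorem}

\subsection{Summary}
Gaussian least squares has three regimes. Below $2\log n$ covariates, no decision is unanimously more robust. Between $2\log n$ and $2\log n\log\log n$, the envelope set finds one, but smooth selections fail. Beyond that, a suitable mixture of CVaR sets also works.

\section{Examples}\label{sec:ex}

\subsection{One decision variable}
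Let $f_i(x)=(y_i-x)^2$. If $y=(7,-4,-2,-1)$, then $x^0=0$ and $(G_1,G_2,G_3)=(-14,-6,-2)$. A small increase in $x$ lowers every sensitivity. If $y=(5,-4,-2,1)$, then again $x^0=0$, but $(G_1,G_2,G_3)=(-10,-2,2)$. Now $\max(\f)-\bar\f$ calls for a larger $x$, and budgeted sensitivity for a smaller one.

\subsection{Hedging with irrelevant instruments}
Fairly priced hedges are used in \cite{GKL} to lower sensitivity. Let $c_1,\dots,c_n$ be distinct costs and $f_i(x)=c_i-x^\top(z_i-\bar z)$, where $z_i\in\R^d$ holds the payoffs of $d\le n-2$ instruments and $\bar z$ is their sample mean. Suppose the $z_i$ are iid with any density and independent of the costs, so that the instruments have no real hedging value.

All decisions have the same expected cost; take $x^0=0$. Here $R$ is convex and equals $1+\max_kb_k^\top x$ near $0$. So a unanimously more robust hedge exists if and only if $0\notin\conv\{G_1,\dots,G_{n-1}\}$. These vectors have a joint density and form a bridge with exchangeable increments. By \cite[Theorem 2.1]{KVZ}, the probability is exactly
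\[
\frac2{n!}\left(\genfrac[]{0pt}{}{n}{d}+\genfrac[]{0pt}{}{n}{d-2}+\cdots\right),
\]
where the brackets are unsigned Stirling numbers of the first kind. For $n=100$ this is $0.02$, $0.27$ and $0.69$ when $d=1,3,5$. Five irrelevant instruments will usually lower every in-sample sensitivity at no cost.

\section{Conclusion}

The many robustness measures of DRO can all be respected by one uncertainty set. In regression, whether they can all be improved is decided by comparing $d$ with $p\log n$. The results also call for care in reading in-sample evidence. Agreement among all sensitivities arises by chance once $d$ is logarithmic in $n$, and by Theorem \ref{thm:main}(c) the decisions that achieve it in regression differ from $x^0$ by far less than its sampling error.

Our proofs use Gaussian covariates and a smooth loss. We have not shown that the thresholds hold for other covariates or for piecewise linear costs, or that Theorem \ref{thm:smooth}(a) is sharp beyond Gaussian least squares.

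\appendix

\section{Proofs from Section \ref{sec:env}}

\subsection{Proof of Proposition \ref{prop:env}}
The probability vectors with decreasing entries are the mixtures of the uniform distributions on $\{1,\dots,k\}$, $k\le n$. The rearrangement inequality therefore gives
\[
\cA_{\cQ^*(\varepsilon)}(\f)=\max\Big\{\sum_{k<n}w_k\cD_k(\f)\ \Big|\ w\ge0,\ \sum_{k<n}w_k\le1,\ \sum_{k<n}w_k\cD_k(\f^0)\le\varepsilon\Big\}.
\]
Since $\cD_k(\f^0)\ge\varepsilon_0$, the constraint $\sum w_k\le1$ is redundant for $0\le\varepsilon\le\varepsilon_0$. The maximum is then $\varepsilon\theta(\f)$, where $\theta(\f)=\max_k\cD_k(\f)/\cD_k(\f^0)$.

Let $\cQ(\varepsilon)$ have WCS $\cS\in\mathfrak S$, and put $a=\cA_{\cQ(\varepsilon)}(\f^0)$. Then $\cQ(\varepsilon)\subset\cQ^*(a)$, and $a\le\varepsilon_0$ for small $\varepsilon$. So $\cA_{\cQ(\varepsilon)}(\f)\le a\,\theta(\f)$, and in the limit $0\le\cS(\f)\le\cS(\f^0)\theta(\f)$. As $\cS\not\equiv0$, we get $\cS(\f^0)>0$. As each $\cD_k\in\mathfrak S$, we get $R(x)=\theta(\f(x))$. The inequality in (b) follows by comparing the objective at $x^*(\varepsilon)$ and at $x^0$. \qed

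\subsection{Proof of Proposition \ref{prop:local}}
The order of the costs is constant near $x^0$, so $\cD_k(\f(\cdot))$ is $C^2$ there, with gradient $G_k/k$ at $x^0$. Thus
\[
R(x^0+h)=1+\max_kb_k^\top h+O(|h|^2),\qquad \Delta(x^0+h)=\tfrac12h^\top Hh+o(|h|^2).
\]
By convexity, the sets $\{\Delta\le\delta\}$ are compact and shrink to $x^0$. Every DRO objective is convex and at least $m$, so it has a minimizer.

(a) The envelope objective has directional derivative $\varepsilon\max_kb_k^\top h$ at $x^0$. Hence $x^0$ is optimal if and only if $0\in\conv\{b_k\}$, which is the same as $0\in\conv\{G_k\}_{k<n}$. If it is not optimal, then $\Delta(x^*(\varepsilon))>0$ and Proposition \ref{prop:env}(b) applies.

(b) By the minimax theorem, $\min\{\max_kb_k^\top h:h^\top Hh\le2\delta\}=-\kappa\sqrt{2\delta}$. Combine this with the two expansions.

(c) We have $\Delta(x(\varepsilon))\le\cA_{\cQ(\varepsilon)}(\f^0)\to0$, so $x(\varepsilon)\to x^0$. By Danskin's theorem, some worst-case distribution $\q$ at $x(\varepsilon)$ satisfies $\sum_iq_i\nabla f_i(x(\varepsilon))=0$. The vector $(\q-\mathsf 1/n)/g(\varepsilon)$ is a subgradient of $\cA_{\cQ(\varepsilon)}/g(\varepsilon)$ at $\f(x(\varepsilon))$. These convex functions converge pointwise to $\cS$, so the subgradients converge to $\omega$ \cite[Theorem 24.5]{Rock}. Summation by parts gives $\sum_i\omega_i\nabla f_i(x^0)=G_\cS$. Therefore $\nabla m(x(\varepsilon))=-g(\varepsilon)(G_\cS+o(1))$, and $x(\varepsilon)=x^0-g(\varepsilon)H^{-1}G_\cS+o(g(\varepsilon))$. \qed

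\section{Proofs from Section \ref{sec:thr}}

By an affine change of the decision we may take $\Sigma=I$ and $\beta=0$. Let $\ell=\log n$. We write $a\lesssim b$ if $a\le\ell^Cb$ for large $n$, where $C$ depends only on $p$ and $\varphi$. We write $a\approx b$ if $a\lesssim b\lesssim a$. Let $Z$ have rows $z_i^\top$, let $\psi(t)=p|t|^{p-2}t$, and put
\[
r(x)=\xi-Zx,\qquad r=r(x^0),\qquad \psi_i=\psi(r_i),\qquad \Lambda=\operatorname{diag}(\psi'(r_i)).
\]
Then $Z^\top\psi(r)=0$ and $nH=Z^\top\Lambda Z$.

Almost surely, any $d$ rows of $Z$ are linearly independent and no $x$ makes $d+1$ residuals vanish. Hence $\nabla^2m$ is positive definite everywhere. This remains true if any one $\xi_i$ is replaced by an arbitrary value.

\subsection{Residuals}

\begin{lemma}\label{lem:res}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] $\max_i(|z_i|+|\xi_i|)\lesssim1$ and $|x^0|\lesssim n^{-1/2}$.
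\item[(ii)] For all $x$, $\ |x-x^0|^p\lesssim\Delta(x)$ and $\min_i|r_i(x)|\lesssim(1+|x|)/n$.
\item[(iii)] For $1\le j\le n$, the $j$th smallest of the $|r_i|$ is $\approx j/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (i) is a union bound. The slabs $A=\{(z,\xi):|a\xi-z^\top x|\le t\}$ have VC dimension $O(d)$. Let $N(A)$ count the observations in $A$. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, w.h.p.\ all slabs satisfy the following bounds with an error term $O(d\ell)$, and hence with $\ell^4$:
\begin{equation}\label{eq:vc}
\tfrac12n\PP(A)-\ell^4\le N(A)\le2n\PP(A)+\ell^4 .
\end{equation}

The density of $\xi-z^\top x$ is at most $\|\varphi\|_\infty$, which is finite because $(\log\varphi)'$ is Lipschitz. So \eqref{eq:vc} gives $c>0$ such that, for all $x$ and all unit $u$, at least $n/2$ indices have both $|r_i(x)|\ge c$ and $|z_i^\top u|\ge c$. Hence $\nabla^2m\succeq c'I$ everywhere. Since $\E|\nabla m(0)|^2=O(d/n)$, the bound on $x^0$ follows. Clarkson's inequality and convexity give $|a+b|^p\ge|a|^p+\psi(a)b+2^{1-p}|b|^p$. Summing over observations gives $\Delta(x)\ge2^{-p}c^p|x-x^0|^p$.

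The variable $(\xi-z^\top x)/(1+|x|)$ is a convex combination of $\xi$ and an independent standard normal. Its density on $[-1,1]$ is bounded below uniformly in $x$, as one sees by conditioning on the term with the smaller weight. By \eqref{eq:vc}, the $j$th smallest $|r_i(x)|$ is at most $(1+|x|)t$ with $t=C(j+\ell^4)/n$, provided $t\le1$. If $t>1$, it is $\lesssim(1+|x|)j/n$ by (i). This proves (ii) and the upper bound in (iii).

The lower bound in (iii) follows from \eqref{eq:vc} when $j\ge2\ell^4$. For smaller $j$ it suffices to show $\min_i|r_i|\ge1/(n\ell)$. Fix all the data except $\xi_i$. Then $r_i$ is a $C^1$ function of $\xi_i$ with derivative
\[
1-\psi'(r_i)\,z_i^\top(nH)^{-1}z_i\in[0,1].
\]
On the event where the preceding estimates hold, this derivative is at least $1/2$. By monotonicity, the values of $\xi_i$ for which that event occurs and $|r_i|\le t$ have Lebesgue measure at most $4t$. Their probability is at most $4t\|\varphi\|_\infty$. Take $t=1/(n\ell)$ and sum over $i$.
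\end{proof}

\subsection{The covariates given the residuals}
Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\psi(r)^\perp$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and let $\gamma_r$ be the law of $\Pi\Gamma$. The next lemma is a formula of Kac--Rice type.

\begin{lemma}\label{lem:kr}
The pair $(r,x^0)$ has a density. Given $(r,x^0)=(r,v)$, the law of $Z$ is proportional to $w(Z)\gamma_r(dZ)$, where
\[
w(Z)=\det(Z^\top\Lambda Z)\prod_i\varphi(r_i+z_i^\top v).
\]
\end{lemma}

\begin{proof}
Almost surely $v\mapsto Z^\top\psi(r(v))=-n\nabla m(v)$ is a diffeomorphism of $\R^d$. Let $F$ be continuous with compact support in $\{r\ne0\}$, and let $\delta_\eta$ be an approximate identity on $\R^d$. Then
\[
F(Z,r,x^0)=\lim_{\eta\to0}\int F(Z,r(v),v)\,\delta_\eta\big(Z^\top\psi(r(v))\big)\det(n\nabla^2m(v))\,dv,
\]
and the integrals are bounded by $\|F\|_\infty$. Take expectations and substitute $\xi=r+Zv$:
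\[
\E F=\lim_{\eta\to0}\iint\E_Z\big[F(Z,r,v)\,w(Z)\,\delta_\eta(Z^\top\psi(r))\big]\,dr\,dv .
\]
For fixed $r\ne0$, the vector $Z^\top\psi(r)\sim N(0,|\psi(r)|^2I)$ is independent of $\Pi Z\sim\gamma_r$. By dominated convergence,
\[
\E F=\iint(2\pi|\psi(r)|^2)^{-d/2}\int Fw\,d\gamma_r\,dr\,dv. \qedhere
\]
\end{proof}

In particular, Assumption \ref{ass:smooth} holds almost surely. Call $(r,v)$ \emph{regular} if $v\ne0$, the $|r_i|$ are distinct, and the bounds on $x^0$ and $r$ in Lemma \ref{lem:res}(i) and (iii) hold. The pair $(r,x^0)$ is regular w.h.p. All conditional estimates below are uniform over regular pairs. Put $s_i=(\log\varphi)'(r_i)$, so that $|s_i|\lesssim1$, and put $\tilde H=Z^\top\Lambda Z/\tr\Lambda$.

\begin{lemma}\label{lem:tv}
For regular $(r,v)$, the conditional law of $Z$ is within $o(1)$ in total variation of the law of
\begin{equation}\label{eq:model}
Z=\Pi(\Gamma+sv^\top).
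\end{equation}
Under \eqref{eq:model}, $\|\tilde H-I\|\le n^{-1/4}$ w.h.p.
\end{lemma}

\begin{proof}
The law of \eqref{eq:model} is proportional to $e^{s^\top Zv}\gamma_r(dZ)$. Relative to it, the conditional law has density proportional to $e^{\Theta-\E\Theta}\det\tilde H$, where
\[
\Theta=\sum_i\big[\log\varphi(r_i+z_i^\top v)-\log\varphi(r_i)-s_iz_i^\top v\big].
\]
It suffices to show that both factors tend to $1$ in $L^2$ under \eqref{eq:model}.

Let $L$ be the Lipschitz constant of $(\log\varphi)'$. Then
\[
|\nabla_\Gamma\Theta|^2\le L^2|v|^2|Zv|^2\le2L^2|v|^4\big(\chi^2_n+|s|^2|v|^2\big)\lesssim n^{-2}(\chi_n^2+1),
\]
where $\chi_n^2=|\Gamma v|^2/|v|^2$ is chi-squared with $n$ degrees of freedom. The Maurey--Pisier inequality \cite{Pisier} states that $\E e^{F-\E F}\le\E e^{\pi^2|\nabla F|^2/8}$ for a locally Lipschitz function $F$ of a standard Gaussian vector. It gives $\E e^{2(\Theta-\E\Theta)}\le1+o(1)$. Since $\E e^{\Theta-\E\Theta}\ge1$, the first factor tends to $1$ in $L^2$.

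Next, $\tr\Lambda\approx n$ and $\|\Lambda\|\lesssim1$. The columns of $Z$ are independent, and each differs from the corresponding column of $\Gamma$ by a vector whose length has fourth moment $\lesssim1$. The entries of $\Gamma^\top\Lambda\Gamma-(\tr\Lambda)I$ have mean zero and variance at most $2\tr\Lambda^2$. Hence $\E(\tilde H_{ab}-\delta_{ab})^2\lesssim1/n$. As $d\le\ell^2$, this gives the bound on $\|\tilde H-I\|$, and $\det\tilde H\to1$ in probability. By Hadamard's inequality and independence,
\[
\E(\det\tilde H)^2\le\prod_a\E\tilde H_{aa}^2\le(1+\ell^Cn^{-1/2})^d\to1 .
\]
So the second factor also tends to $1$ in $L^2$.
\end{proof}

\subsection{The sorted gradients}
Fix a regular pair, label the observations so that $|r_1|>\dots>|r_n|$, and work under \eqref{eq:model}. For $1\le k<n$ write $j=n-k$ and
\[
A_k=\sum_{i\le k}\psi_i^2,\quad B_k=\sum_{i>k}\psi_i^2,\quad \sigma_k^2=\frac{A_kB_k}{A_k+B_k},\quad \tau_k=\frac12\log\frac{A_k}{B_k}.
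\]
Let $a_k=\Pi(\psi_1,\dots,\psi_k,0,\dots,0)^\top/\sigma_k$. For $k\le k'$,
\[
a_k^\top a_{k'}=\frac{A_kB_{k'}}{|\psi(r)|^2\sigma_k\sigma_{k'}}=e^{-(\tau_{k'}-\tau_k)}.
\]
So we may write $-\Gamma^\top a_k=X(\tau_k)$, where $X$ is an Ornstein--Uhlenbeck (OU) process in $\R^d$. That is, its coordinates are independent centered Gaussian processes with covariance $e^{-|\tau-\tau'|}$. Since $\nabla f_i(x^0)=-\psi_iz_i$,
\begin{equation}\label{eq:ou}
G_k/\sigma_k=X(\tau_k)-(s^\top a_k)\,v .
\end{equation}

Regularity gives $|\psi_i|\approx((n+1-i)/n)^{p-1}$. Hence $A_k\approx k$ and $B_k\approx n(j/n)^{2p-1}$, and
\begin{gather}
\sigma_k\approx\sqrt k\,(j/n)^{p-1/2},\qquad \tau_k=\tfrac12\log(k/n)-(p-\tfrac12)\log(j/n)+O(\log\ell),\label{eq:scale}\\
\tau_{k+1}-\tau_k\le\tfrac12\psi_{k+1}^2(A_k^{-1}+B_{k+1}^{-1})\lesssim1/\min(k,j),\notag\\
\|a_k\|_1\le\big(\sqrt{kB_k}+\sqrt{jA_k}\big)/|\psi(r)|\lesssim\sqrt{\min(k,j)}.\label{eq:l1}
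\end{gather}
Thus $J_0=[\tau_1,\tau_{n-1}]$ has length $p\ell+O(\log\ell)$.

For a constant $K$, let
\[
\mathcal I=\{k:\ell^K\le\min(k,j)\le n\ell^{-K}\}.
\]
This set has two blocks. Let $J_1$ and $J_2$ be the intervals spanned by their times $\tau_k$, with $J_1$ on the left, and let $J=J_1\cup J_2$. The exponents hidden in $\lesssim$ never depend on $K$. We can therefore fix $K$ so large that:
\begin{itemize}
\item $J$ has length $p\ell+O(\log\ell)$, and $J_1,J_2$ are at least $6\log\ell$ apart;
\item every point of $J$ is within $\ell^{-12}$ of some $\tau_k$ with $k\in\mathcal I$;
\item $|s^\top a_k||v|\le\ell^{-4}$ for $k\in\mathcal I$.
\end{itemize}
We enlarge $K$ twice more below.

\subsection{Convex hulls of the OU process}
On an interval of length $2\ell^{-12}$, the oscillation of a coordinate of $X$ has Gaussian tails at scale $\ell^{-6}$. Union bounds over such intervals and over coordinates show that w.h.p., on $J_0$,
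\begin{equation}\label{eq:mod}
|X(\tau)|\le\ell^2,\qquad |X(\tau)-X(\tau')|\le\ell^{-4}\ \text{ whenever }|\tau-\tau'|\le\ell^{-12}.
\end{equation}
For compact $E\subset J_0$, let $M(E)=\min_{|u|=1}\max_{\tau\in E}u^\top X(\tau)$. Then $M(E)<0$ if and only if $0\notin\conv X(E)$. Moreover $|M(E)|$ is the distance from $0$ to the boundary of $\conv X(E)$.

\begin{lemma}\label{lem:hull}
$\PP(M(J_0)<0)\ge\pi_n-o(1)$, and $\PP(M(J)>\ell^{-2})\ge1-\pi_n-o(1)$.
\end{lemma}

\begin{proof}
\emph{The origin is not near the boundary.} Write $J_0=[a,b]$ and
\[
\bar X=\frac{X(a)+X(b)+\int_a^bX(\tau)\,d\tau}{2+b-a}.
\]
Direct integration gives, for $\tau\in J_0$,
\begin{equation}\label{eq:bar}
\operatorname{Cov}(X(\tau),\bar X)=\operatorname{Cov}(\bar X)=\frac2{2+b-a}\,I .
\end{equation}
So $\bar X$ is independent of $X-\bar X$ on $J_0$. Given $X-\bar X$, the quantity $|M(E)|$ is the distance from $-\bar X$ to the boundary of a fixed convex set. Convex sets in $\R^d$ have standard Gaussian surface area at most $4d^{1/4}$ \cite{Ball}. By the coarea formula, the $t$-neighborhood of a convex boundary has Gaussian measure at most $8d^{1/4}t$. Therefore
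\begin{equation}\label{eq:margin}
\PP(|M(E)|\le\ell^{-2})=O(d^{1/4}\ell^{-2}\ell^{1/2})=O(1/\ell).
\end{equation}

\emph{Random walks.} Consider one or two independent standard Gaussian walks in $\R^d$, with $N_1$, or $N_1$ and $N_2$, steps. The hull of their partial sums contains $0$ exactly when the kernel of the matrix of increments meets a product of type $B$ Weyl chambers nontrivially. By \cite[Theorem 4.2]{KVZ} and the product rule, the conic intrinsic volumes of this product are the probabilities $\PP(V=k)$. Here $V$ is a sum of independent Bernoulli$(1/2i)$ variables, one for each step $i$ of each walk. The conic Crofton formula \cite{ALMT} shows that the hull misses $0$ with probability
\[
2\,\PP(V\in\{d-1,d-3,\dots\});
\]
see also \cite[Theorems 1.1 and 2.9]{KVZ}. The law of $V$ is unimodal, so this differs from $\PP(V<d)$ by at most $2\max_k\PP(V=k)$. The mean and variance of $V$ are $\frac12\sum_a\log N_a+O(1)$. If this is $p\ell+O(\log\ell)$, the Berry--Esseen theorem shows that the hull misses $0$ with probability $\pi_n+o(1)$.

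\emph{First claim.} Write $X(\tau)=e^{-\tau}W(e^{2\tau})$ with $W$ a Brownian motion. By stationarity, translate $J_0$ so that $e^{2a}=\lceil\ell^{12}\rceil$. With probability $\pi_n+o(1)$, the points $W(i)$, $1\le i\le e^{2b}$, lie in an open half-space with $0$ on its boundary. The times $\frac12\log i$ in $J_0$ form an $\ell^{-12}$-net. So \eqref{eq:mod} gives $M(J_0)<\ell^{-4}$, and \eqref{eq:margin} improves this to $M(J_0)<0$, outside an event of probability $o(1)$.

\emph{Second claim.} Let $t$ be the right end of $J_1$, and let $X'$ be an independent copy of $X(t)$. For $\tau\ge t$ put $\tilde X(\tau)=X(\tau)+e^{-(\tau-t)}(X'-X(t))$. This is an OU process independent of $X$ on $J_1$, and w.h.p.\ $|\tilde X-X|\le\ell^{-4}$ on $J_2$. Up to positive factors, an OU path of duration $T$ contains a Gaussian walk with $\lfloor e^{2T}\rfloor$ steps. Hence $0\in\conv(X(J_1)\cup\tilde X(J_2))$ with probability at least $1-\pi_n-o(1)$. It follows that $M(J)\ge-\ell^{-4}$ with at least this probability, and \eqref{eq:margin} finishes the proof.
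\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
The events in (a) and (b) are disjoint, so lower bounds on their probabilities suffice.

(a) If $d=1$, then $\pi_n=o(1)$. Otherwise project \eqref{eq:ou} onto $v^\perp$. This removes the drift and leaves an OU process in dimension $d-1$. Replacing $d$ by $d-1$ changes $\pi_n$ by $o(1)$. By Lemmas \ref{lem:tv} and \ref{lem:hull}, $0\notin\conv\{G_k\}_{k<n}$ with probability at least $\pi_n-o(1)$. Apply Proposition \ref{prop:local}(a).

(c) Work on the event of Lemma \ref{lem:res}, and let $x=x^0+h$ have $R(x)\le1$. Budgeted sensitivity has not increased, so $m(x)-\min_if_i(x)\le m(x^0)$. Therefore
\[
|h|^p\lesssim\Delta(x)\le\min_i|r_i(x)|^p\lesssim\big((1+|h|)/n\big)^p,
\]
which gives $|h|\lesssim1/n$.

(b) Combine Lemmas \ref{lem:tv} and \ref{lem:hull} with \eqref{eq:ou}, \eqref{eq:mod} and the choice of $K$. With probability at least $1-\pi_n-o(1)$, the conclusions of Lemma \ref{lem:res} hold and
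\begin{equation}\label{eq:absorb}
\text{for every $h$ there is $k\in\mathcal I$ with }G_k^\top h\ge\ell^{-3}\sigma_k|h| .
\end{equation}
On this event, suppose $x=x^0+h$ has $h\ne0$ and $R(x)\le1$. By (c), $|h|\lesssim1/n$. Write $f_i(x)=f_i^0+\nabla f_i(x^0)^\top h+t_i$. Convexity and Taylor's theorem give
\[
0\le t_i\lesssim(|r_i|+|z_i^\top h|)^{p-2}|h|^2\lesssim\big((n+1-i)/n\big)^{p-2}|h|^2 .
\]
The $k$ largest costs at $x$ sum to at least $\sum_{i\le k}f_i(x)$. Using $G_n=0$,
\[
k\cD_k(\f(x))-k\cD_k(\f^0)\ge G_k^\top h+\sum_{i\le k}t_i-\frac kn\sum_it_i\ge G_k^\top h-\frac kn\sum_{i>k}t_i .
\]
By \eqref{eq:scale},
\[
\frac kn\sum_{i>k}t_i\lesssim k(j/n)^{p-1}|h|^2\lesssim\sqrt{kn/j}\,\sigma_k|h|^2\lesssim j^{-1/2}\sigma_k|h| .
\]
For $k\in\mathcal I$ we have $j\ge\ell^K$, so the left side is at most $\ell^{-4}\sigma_k|h|$ if $K$ is large. For the index $k$ in \eqref{eq:absorb} we obtain $\cD_k(\f(x))>\cD_k(\f^0)$. This contradicts $R(x)\le1$. \qed

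\subsection{Proof of Theorem \ref{thm:smooth}}
Condition on a regular pair, which fixes the gradient $\omega$, and work under \eqref{eq:model}. The vector $\omega$ is not constant, because $\mathsf 1^\top\omega=0$ and $\omega^\top\f^0=\cS(\f^0)>0$. The $a_k$ are linearly independent. So we can put $\mu_k=c\,\sigma_k(\omega_k-\omega_{k+1})$, with $c>0$ chosen to make $\bar a=\sum_k\mu_ka_k$ a unit vector. Define
\[
Y=\sum_k\mu_kX(\tau_k)\sim N(0,I),\qquad \rho(\tau)=\sum_k\mu_ke^{-|\tau-\tau_k|},\qquad u=G_\cS/|G_\cS| .
\]
By \eqref{eq:ou}, $cG_\cS=Y-(s^\top\bar a)v$, so $u$ is a function of $Y$. The process $X-\rho Y$ has iid coordinates and is independent of $Y$. Let $\zeta$ be an independent standard normal. Then $U=u^\top(X-\rho Y)+\rho\zeta$ is a scalar OU process, and
\begin{equation}\label{eq:dec}
u^\top X(\tau)=\rho(\tau)(u^\top Y-\zeta)+U(\tau).
\end{equation}
If $E\subset J_0$ is deterministic and has measure at least a constant times $\ell$, then
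\begin{equation}\label{eq:ext}
\inf_EU=-(1+o_\PP(1))\sqrt{2\log\ell}.
\end{equation}
The lower bound follows from Borell's inequality on $O(\ell)$ unit intervals. For the upper bound, choose on the order of $\ell/\log\ell$ points of $E$ that are at least $\log\ell$ apart. Their correlations are at most $1/\ell$, and Slepian's inequality applies.

By Proposition \ref{prop:local}(c), the selection fails if $G_k^\top\tilde H^{-1}u<0$ for some $k$. It succeeds if $G_k^\top\tilde H^{-1}u>0$ for all $k<n$. By Lemma \ref{lem:tv} and \eqref{eq:mod}, w.h.p.
\begin{equation}\label{eq:sign}
G_k^\top\tilde H^{-1}u/\sigma_k=u^\top X(\tau_k)+o(1)\quad\text{uniformly in }k\in\mathcal I.
\end{equation}
In view of \eqref{eq:mod}, failure follows once we show that $\inf_Ju^\top X\le-1$ w.h.p.

(a) Let $\hat\mu(t)=\sum_k\mu_ke^{it\tau_k}$. The Fourier transform of $e^{-|\tau|}$ is $2/(1+t^2)\le2$. By Plancherel's identity,
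\[
\int\rho^2\,d\tau\le\frac2{2\pi}\int\frac{2|\hat\mu(t)|^2}{1+t^2}\,dt=2|\bar a|^2=2 .
\]
So $E=\{\tau\in J:\rho(\tau)^2\le2(1+\eta)/(p\ell)\}$ has measure at least $\eta p\ell/(1+\eta)-O(\log\ell)$. Also $|Y|+|\zeta|\le\sqrt d+O_\PP(1)$. On $E$, the first term of \eqref{eq:dec} is therefore at most $\sqrt{2(1-\eta^2)\log\ell}+o_\PP(1)$. Apply \eqref{eq:ext}.

(b) Since $|Y|+|\zeta|=O_\PP(\ell)$, it suffices by \eqref{eq:dec} and \eqref{eq:ext} to show that $|\rho|\le2\ell^{-2}$ on $J$, apart from a set of measure $O(\log\ell)$.

For the range, for budgeted sensitivity and for a CVaR deviation at any level, at most two $\mu_k$ are nonzero. These are positive, and hence at most $1$. The claim follows from the definition of $\rho$.

For the standard deviation, $\bar a$ is proportional to the vector with entries $\psi_i(f_i^0-\lambda)$, where $\lambda=\sum\psi_i^2f_i^0/\sum\psi_i^2$. These entries are $\lesssim1$ in absolute value. The largest $n/2$ costs exceed some $\ell^{-C}$. For a large constant $C'$, the smallest $n\ell^{-C'}$ costs are below $\ell^{-C}/2$. Each of these two groups has $\sum\psi_i^2\approx n$, and $\lambda$ is at distance at least $\ell^{-C}/4$ from all costs in one of them. So the vector has length $\approx\sqrt n$, and $\|\bar a\|_\infty\lesssim n^{-1/2}$. By \eqref{eq:l1}, $|\rho(\tau_k)|=|\bar a^\top a_k|\le\ell^{-2}$ for $k\in\mathcal I$ if $K$ is large. Finally, $|\rho(\tau)-\rho(\tau')|\le\sqrt{2|\tau-\tau'|}$ by Cauchy--Schwarz, which extends the bound to $J$.

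(c) Let $a^*$ be the point of least norm in $\conv\{a_k\}$, and write $a^*/|a^*|=\sum_k\mu_ka_k$ with $\mu_k\ge0$. Take $\cS=\sum_kw_k\cD_k$, with weights $w_k\propto k\mu_k/\sigma_k$ that sum to one. This is the WCS of the corresponding weighted average of convex-combination sets. It depends only on $r$, is differentiable at $\f^0$, and has $\bar a=a^*/|a^*|$.

Minimality gives $\rho(\tau_k)=\bar a^\top a_k\ge|a^*|$ for all $k$. The number $|a^*|^2$ is the variance of a coordinate of a convex combination of the $X(\tau_k)$. Such a combination is $\bar X$ plus an independent term, so \eqref{eq:bar} gives $|a^*|^2\ge(2-o(1))/(p\ell)$.

For least squares with centered Gaussian noise, $s$ is a multiple of $\psi(r)$. So the drift in \eqref{eq:ou} vanishes, $u=Y/|Y|$, and \eqref{eq:sign} holds for all $k<n$. By \eqref{eq:dec} and \eqref{eq:ext},
\[
\min_ku^\top X(\tau_k)\ge(1-o_\PP(1))\sqrt{2d/(p\ell)}-(1+o_\PP(1))\sqrt{2\log\ell}.
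\]
The right side tends to infinity in probability when $d\ge(1+\eta)p\ell\log\ell$, so the selection succeeds w.h.p. \qed

\end{document}
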